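\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\oS}{\overline{\Sigma}}
\DeclareMathOperator{\co}{co}

\title[Independent sub-domains without decomposability]{Independent sub-domains for Hamilton--Jacobi--Isaacs equations without a decomposability condition, and their use in parallel computing}
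\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Festa proposed to solve a Hamilton--Jacobi equation in parallel, with no exchange of data, on independent sub-domains found on a coarse grid. His convergence result requires the solution to be the minimum of the solutions attached to the pieces of the boundary, which may fail for differential games. We remove this condition. For exit time games on a bounded domain with a Lipschitz solution, we build independent sub-domains from generalized characteristics and approximate them from one coarse solution. For a class of monotone schemes, including a semi-Lagrangian one, the resulting algorithm keeps the error bound of the fine grid once the coarse step is below a threshold. The threshold depends on the solution, but not on the fine grid or on the number of processors. Above it, a local test that enlarges the sub-domains when necessary still guarantees twice that bound. For optimal control problems, below the threshold, the semi-Lagrangian output is exponentially close to the undecomposed discrete solution. We also give a geometric condition under which the load can be shared almost evenly.
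\end{abstract}

\maketitle

\section{Introduction}
Dynamic programming reduces an optimal control problem, or a zero-sum differential game, to a Hamilton--Jacobi equation whose viscosity solution is the value function \cite{BCD}. Solving this equation on a fine grid is expensive. It is therefore useful to know which parts of the domain can be treated without accurate information on the rest. Such \emph{independent sub-domains} can be given to different processors, which then have no need to communicate.

Fast marching and fast sweeping methods \cite{Tsi,Zhao} reduce the cost by ordering the nodes, while classical domain decomposition \cite{CFLS} shares it at the price of repeated exchanges across the interfaces. Inspired by the patchy feedbacks of Ancona and Bressan \cite{AB}, Cacace, Cristiani, Falcone and Picarelli \cite{CCFP} avoided these exchanges by cutting the domain along optimal trajectories computed on a coarse grid. The error added in this way was assessed numerically; see also \cite{CF}.

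The closest work to ours is that of Festa \cite{Festa}. He splits the boundary into pieces $\Gamma_i$, attaches an auxiliary solution $v_i$ to each piece, and reconstructs the sets $\{v_i=v\}$ on a coarse grid. His main result \cite[Proposition 4.1]{Festa} states that separate computations on these sets keep the error bound $C(\Delta x_G)^q$ of the fine grid. It rests on a decomposability hypothesis, called (H2) there, which ensures that $v=\min_i v_i$. This hypothesis holds for convex Hamiltonians. Festa and Vinter \cite{FV} showed that it is necessary for the minimum formula when the $v_i$ are $C^1$, and gave a pursuit game where it fails.

Among later works, Akian, Gaubert and Liu \cite{AGL} use coarse grids to confine a minimum time computation to a neighbourhood of the optimal trajectories between two given sets. Hirsch, Sharpless and Herbert \cite{HSH} decompose composite two-player reachability tasks under a monotonicity condition. An exponentially small numerical influence beyond the cone of maximal speed is obtained in \cite{KKCK}. We know of no version of Festa's result for games that are not decomposable.

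We give such a version for Dirichlet problems on bounded domains with a Lipschitz solution. Neither (H2), nor the Isaacs condition, nor the auxiliary problems are needed. The domain is covered by arbitrary compact sets $Q_i$, and processor $i$ works on a neighbourhood of the set $R(Q_i)$ reached from $Q_i$ by chains of generalized characteristics. For monotone schemes with an a priori error bound, in the sense of Section 3, we prove three things.
\begin{itemize}
\item The bound $C(\Delta x_G)^q$ is preserved when the coarse step is below a threshold independent of the fine grid and of the $Q_i$. The threshold depends on the solution, and an example shows that our construction cannot avoid this. A local test, which may enlarge the sub-domains, gives the bound $2C(\Delta x_G)^q$ without the threshold.
\item For optimal control problems and concave schemes, below the threshold, the error caused by the decomposition is $O(\exp(-c(\Delta x_G)^{-q}))$. The estimate of \cite{Festa} gives $O((\Delta x_G)^q)$ for this quantity.
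\item If every $R(x)$ has measure zero and almost every point has a single source, then for any $m$ the $Q_i$ can be chosen so that each of the $m$ sub-domains occupies at most a fraction arbitrarily close to $1/m$ of the domain. Unbalanced sub-domains are a limitation pointed out in \cite{Festa}.
\end{itemize}

Classical characteristics do not describe viscosity solutions of non-convex equations \cite{Roos}. Ours combine the generalized characteristics of Dafermos \cite{Daf} and Albano and Cannarsa \cite{AC} with Subbotin's idea of a differential inclusion on the graph of the solution \cite{Sub}. The use of enlarged inclusions to obtain smooth monotone functions comes from Conley's theory \cite{Con,BS}. Our main step turns such a function into exact sub- and supersolutions that coincide with $v$ on a prescribed set.

Section 2 constructs the independent sub-domains and estimates their size. Section 3 gives the algorithm that reconstructs them. Section 4 contains the parallel algorithm, the main result (Theorem \ref{t:main}) and three examples.

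\section{Formulation and an independence property}
Let $\Omega\subset\R^n$ be bounded and open, $\Gamma:=\partial\Omega$, and let $A,B$ be compact sets of controls. The state obeys $\dot y=f(y,a,b)$, $y(0)=x$, until the first time $t_x$ at which it reaches $\Gamma$. For a given $\lambda\ge0$, the control $a$ minimizes and the control $b$ maximizes
$$\int_0^{t_x}l(y,a,b)e^{-\lambda s}\,ds+e^{-\lambda t_x}g(y(t_x)).$$
Optimal control is the case where $B$ is a singleton. Put
$$\cH(x,p,a,b):=-f(x,a,b)\cdot p-l(x,a,b),\qquad H_b:=\max_{a\in A}\cH,\qquad H:=\min_{b\in B}H_b .$$
We study the problem
\begin{equation}\label{HJ}
\lambda v+H(x,Dv)=0\quad\text{in }\Omega,\qquad v=g\quad\text{on }\Gamma,
\end{equation}
under the following standing hypotheses.
\begin{itemize}
\item[(H0)] $f$ and $l$ are continuous on $\oO\times A\times B$ and Lipschitz in $x$, uniformly in $(a,b)$. The function $g$ is bounded and Lipschitz on $\R^n$. If $\lambda=0$, then $l\ge\rho>0$.
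\item[(H1)] Problem \eqref{HJ} has a viscosity solution $v$ that is Lipschitz on $\oO$ and equals $g$ on $\Gamma$.
\end{itemize}
We extend $v$ by $g$ outside $\Omega$. Let $L\ge1$ bound the sup norms and the Lipschitz constants of $v$ and $g$, and let $M\ge1$ bound $|f|$. Sub- and supersolutions always refer to the equation in $\Omega$. We use freely the comparison, stability and optimality principles of \cite{BCD}.

We write $\hat x:=(x,v(x))$ and $\hat Q:=\{\hat x\mid x\in Q\}$. The open $r$-neighbourhood of a set $Z$ is $N_r(Z)$, where pairs of vectors are measured by the larger of their two Euclidean norms. For $Z\subset\R^n$, $|Z|$ is the Lebesgue measure of $Z\cap\Omega$.

In \cite{Festa} one writes $\Gamma=\bigcup_i\Gamma_i$ and assumes that \eqref{HJ} has Lipschitz solutions $v_i$ for data $g_i$ equal to $g$ on $\Gamma_i$ and larger elsewhere. The role of (H2) is to give
\begin{equation}\label{minf}
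v=\min_i v_i .
\end{equation}
We do not assume \eqref{minf}, and we define independence through the equation.

\begin{definition}\label{d:ind}
A compact set $\Sigma\subset\oO$ is an \emph{independent sub-domain} if, for every $r>0$, there are a Lipschitz subsolution $w^-$ and a Lipschitz supersolution $w^+$ with $w^-\le v\le w^+$ on $\oO$, such that both inequalities are equalities on $\Sigma$ and both are strict on $\oO\setminus N_r(\Sigma)$.
\end{definition}

By comparison, a solution in $\Omega\cap N_r(\Sigma)$ that equals $g$ on $\Gamma$, and is close enough to $v$ on the rest of the boundary, then coincides with $v$ on $\Sigma$. For control problems, Theorem \ref{t:ind}(iii) shows that such a set also retains its optimal trajectories, which is the definition used in \cite{Festa}.

We now introduce the characteristics. With $D^\pm v$ the Fr\'echet super- and subdifferential, let $\cD$ be the closure of $\{(x,p)\mid x\in\Omega,\ p\in D^+v(x)\cup D^-v(x)\}$. This is a compact set. The continuous function
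$$E(x,z,p,a,b):=|\lambda z+H|+(H_b-H)+(H_b-\cH)\ \ge 0$$
vanishes exactly when $(x,z,p)$ satisfies the equation and both controls are optimal for $(x,p)$. For $\theta\ge0$, writing $f=f(x,a,b)$, set
$$\cC_\theta:=\big\{\big(\hat x,(f,\,p\cdot f)\big)\ \big|\ (x,p)\in\cD,\ E(x,v(x),p,a,b)\le\theta\big\},\qquad \cC:=\cC_0 .$$
These are compact sets of positions and velocities in $\R^{n+1}\times\R^{n+1}$. By compactness,
\begin{equation}\label{theta}
\text{for every }\eta>0\text{ there is }\theta\in(0,1]\text{ with }\cC_\theta\subset N_\eta(\cC).
\end{equation}
We also have
\begin{equation}\label{cal}
|p\cdot f-(\lambda z-l)|=|\lambda z+\cH|\le E .
\end{equation}

Let $F(x):=\co\{\xi\mid(\hat x,\xi)\in\cC\}$. This map is upper semicontinuous, with compact convex values. The values are non-empty on $\oO$, because the points of differentiability of $v$ are dense. A \emph{characteristic} is a Lipschitz curve $y$ in $\oO$ with $\frac{d}{ds}\hat y(s)\in F(y(s))$ a.e. The last component of this inclusion is a real constraint: in Example \ref{ex:game} it prevents characteristics from sliding along a singular line.

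An \emph{$\eta$-path} is a continuous piecewise affine curve $Y:[0,t]\to\R^{n+1}$, $t\ge0$, such that on each of its closed segments, of velocity $\xi$, one has $(Y(s),\xi)\in N_\eta(\cC)$. Two elementary facts will be used repeatedly.
\begin{itemize}
\item[(P1)] Translating an $\eta$-path by a vector of length at most $s$ gives an $(\eta+s)$-path.
\item[(P2)] Suppose $(X'-X)/\tau$ is a convex combination of vectors $\xi_j$ with $(X,\xi_j)\in N_\eta(\cC)$ and $|\xi_j|\le\Lambda$. Using the $\xi_j$ one after the other gives an $(\eta+\Lambda\tau)$-path from $X$ to $X'$.
\end{itemize}
For $x,z\in\oO$ we write $x\rightsquigarrow z$ if, for every $\eta>0$, some $\eta$-path goes from $N_\eta(\hat x)$ to $N_\eta(\hat z)$. For a compact $Q\subset\oO$ put
$$R(Q):=\{z\in\oO\mid x\rightsquigarrow z\text{ for some }x\in Q\}.$$
Let $\cA_\eta(Q)$ be the open set of end points of $\eta$-paths starting in $N_\eta(\hat Q)$, and let $R_\eta(Q)$ be its projection on $\R^n$. By (P1), $R(Q)\subset R_\eta(Q)$ and $N_s(R_\eta(Q))\subset R_{\eta+s}(Q)$.

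\begin{lemma}\label{l:rel}
(a) The relation $\rightsquigarrow$ is closed, reflexive and transitive. Hence $R(Q)$ is compact, contains $Q$, and $R(R(Q))=R(Q)$.

(b) For every $r>0$ there is $\eta>0$ with $R_\eta(Q)\subset N_r(R(Q))$.

(c) $R(x)$ contains all characteristics starting at $x$. If $\lambda=0$, it is their union.
\end{lemma}

\begin{proof}
(a) Only transitivity needs an argument. Take $\eta$-paths for $x\rightsquigarrow y$ and for $y\rightsquigarrow z$, and translate the second so that it starts where the first ends. This gives a $3\eta$-path from $N_\eta(\hat x)$ to $N_{3\eta}(\hat z)$.

(b) Otherwise there are $\eta_k$-paths, $\eta_k\to0$, that start in $N_{\eta_k}(\hat Q)$ and end over points outside $N_r(R(Q))$. Along a subsequence their ends converge to points $\hat x$ and $\hat z$, with $x\in Q$ and $z\in\oO\setminus R(Q)$. But then $x\rightsquigarrow z$.

(c) Cut a characteristic $y$ into short time intervals. On each of them, the mean velocity of $\hat y$ lies in the convex hull of the compact set of those $\xi$ with $(\hat y(s),\xi)\in\cC$ for some $s$ in the interval. So (P2) gives the first claim. If $\lambda=0$ and $\eta<\rho/2$, then by \eqref{cal} the last coordinate of an $\eta$-path decreases at rate at least $\rho/2$. The durations of these paths are therefore bounded, and so are their speeds. As $\eta\to0$, a subsequence converges uniformly to a curve on the graph of $v$ over $\oO$, and the velocities converge weakly. Since $\cC$ is compact and $F$ has convex values, the limit is the lift of a characteristic.
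\end{proof}

The next lemma describes the effect of deforming the graph of $v$. Only the velocities in $\cC_\theta$ matter.

\begin{lemma}\label{l:pert}
Let $\Psi\in C^1(\R^{n+1})$ and $w(x):=v(x)+\Psi(\hat x)$. Let $x\in\Omega$ and $\theta\in(0,1]$ satisfy $|D\Psi(\hat x)|\le\theta/(8ML)$.

(a) If $p'\in D^-w(x)$, then $\lambda v(x)+H(x,p')$ is at least $\theta/4$, or at least $-D\Psi(\hat x)\cdot\xi$ for some $(\hat x,\xi)\in\cC_\theta$.

(b) If $p'\in D^+w(x)$, then $\lambda v(x)+H(x,p')$ is at most $-\theta/4$, or at most $-D\Psi(\hat x)\cdot\xi$ for some $(\hat x,\xi)\in\cC_\theta$.
\end{lemma}

\begin{proof}
Write $D\Psi(\hat x)=(\Psi_x,\Psi_z)$, so that $1+\Psi_z>0$. Since $v$ is Lipschitz,
$$w(y)-w(x)=(1+\Psi_z)(v(y)-v(x))+\Psi_x\cdot(y-x)+o(|y-x|).$$
Thus $p'\in D^\pm w(x)$ means $p'=p+k$, with $p\in D^\pm v(x)$ and $k=\Psi_x+\Psi_zp$. Note that $M|k|\le\theta/4$ and $f\cdot k=D\Psi(\hat x)\cdot(f,p\cdot f)$. The functions $\cH,H_b,H$ are $M$-Lipschitz in $p$. We omit their argument $x$.

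(a) We know that $\lambda v+H(p)\ge0$. If this quantity exceeds $\theta/2$, the first alternative holds. If not, choose $b$ with $H_b(p')=H(p')$, and then $a$ with $\cH(p,a,b)=H_b(p)$. Then $H_b(p)-H(p)\le2M|k|$, so $E(x,v(x),p,a,b)\le\theta$. Moreover
$$H(p')\ge\cH(p',a,b)=H_b(p)-f\cdot k\ge H(p)-f\cdot k\ge-\lambda v-f\cdot k .$$

(b) Now $\lambda v+H(p)\le0$, and we may assume that it is at least $-\theta/2$. Choose $b$ with $H_b(p)=H(p)$, and then $a$ with $\cH(p',a,b)=H_b(p')$. Then $H_b(p)-\cH(p,a,b)\le2M|k|$, so again $E\le\theta$. Finally
\[H(p')\le H_b(p')=\cH(p,a,b)-f\cdot k\le H(p)-f\cdot k\le-\lambda v-f\cdot k.\qedhere\]
\end{proof}

\begin{proposition}\label{p:bar}
For every $\eta>0$ there is $\delta\in(0,1]$ with the following property. For every compact $Q\subset\oO$ there is a $1$-Lipschitz function $\psi:\R^n\to[0,\delta]$, equal to $0$ on $Q$ and to $\delta$ outside $R_{2\eta}(Q)$, such that for all $t\ge0$
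$$v+(\psi-t)^+\text{ is a supersolution},\qquad v-(\psi-t)^+\text{ is a subsolution}.$$
\end{proposition}

\begin{proof}
Let $\Phi$ be the convolution of the indicator function of $\R^{n+1}\setminus\cA_\eta(Q)$ with a standard mollifier supported in $N_{\eta/2}(0)$. Then $0\le\Phi\le1$ and $|D\Phi|\le c_n/\eta$, where $c_n$ depends only on $n$. Also $\Phi=0$ on $\hat Q$, and by (P1) $\Phi=1$ outside $\cA_{2\eta}(Q)$.

Let $(X,\xi)\in N_{\eta/2}(\cC)$. For small $s>0$ and all $|Z|<\eta/2$, the segment of velocity $\xi$ from $X-Z$ to $X-Z+s\xi$ is an $\eta$-path. If its first end lies in $\cA_\eta(Q)$, so does the second. Hence $\Phi(X+s\xi)\le\Phi(X)$, and
$$D\Phi(X)\cdot\xi\le0\qquad\text{for all }(X,\xi)\in N_{\eta/2}(\cC).$$
By \eqref{theta}, choose $\theta$ with $\cC_\theta\subset N_{\eta/2}(\cC)$, and put
\begin{equation}\label{delta}
\delta:=\min\Big\{1,\frac{\theta\eta}{8MLc_n}\Big\},\qquad\psi(x):=\delta\Phi(\hat x).
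\end{equation}
Then $\psi$ is $1$-Lipschitz and takes the required values.

Let $\zeta\in C^1(\R)$ satisfy $\zeta\ge0$ and $0\le\zeta'\le1$. Lemma \ref{l:pert}(a), with $\Psi=\zeta(\delta\Phi)$, gives $\lambda v+H(x,p')\ge0$ for every subgradient $p'$ of $v+\zeta(\psi)$. Since $\lambda\zeta\ge0$, this function is a supersolution. In the same way, Lemma \ref{l:pert}(b) with $\Psi=-\zeta(\delta\Phi)$ shows that $v-\zeta(\psi)$ is a subsolution. To conclude, let $\zeta$ converge uniformly to $(\,\cdot-t)^+$.
\end{proof}

\begin{theorem}\label{t:ind}
Assume (H0) and (H1).
\begin{itemize}
\item[(i)] For every compact $Q\subset\oO$, the set $R(Q)$ is an independent sub-domain.
\item[(ii)] From every point of an independent sub-domain $\Sigma$ there starts a characteristic that stays in $\Sigma$ until it reaches $\Gamma$, or for all times if it never does.
\item[(iii)] If $B$ is a singleton, every characteristic and every optimal trajectory starting in an independent sub-domain stays in it until it reaches $\Gamma$.
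\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\Sigma=R(Q)$ and $r>0$. By Lemma \ref{l:rel}, $R_{2\eta}(\Sigma)\subset N_r(\Sigma)$ for some $\eta$. Apply Proposition \ref{p:bar} to $\Sigma$ and take $w^\pm=v\pm\psi$.

(ii) We use the weak invariance theorem \cite[Chapter 4, Section 2]{CLSW}. Let $Z$ be compact, and let $F'$ be upper semicontinuous on $Z$ with non-empty compact convex values. Call $\nu$ a proximal normal at $X_0\in Z$ if $\nu\cdot(X-X_0)\le k|X-X_0|^2$ on $Z$ for some $k$. The theorem says that, if each such $\nu$ satisfies $\nu\cdot\xi\le0$ for some $\xi\in F'(X_0)$, then from every point of $Z$ starts a solution of $\dot Y\in F'(Y)$ that stays in $Z$ for all times.

Take $Z=\hat\Sigma$, with $F'(\hat x)=F(x)$ for $x\in\Omega$ and $F'(\hat x)=\co(F(x)\cup\{0\})$ for $x\in\Gamma$. The condition holds over $\Gamma$. Suppose it fails for a proximal normal $\nu$ at $\hat x_0$, with $x_0\in\Omega$, and put
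$$\Phi(X):=\nu\cdot(X-\hat x_0)-(k+1)|X-\hat x_0|^2 .$$
By compactness there are $c>0$, $\theta\in(0,1]$ and an open ball $O$ centred at $x_0$, with $\overline O\subset\Omega$, such that for $x\in O$
$$\lambda\Phi(\hat x)\le c/4,\qquad D\Phi(\hat x)\cdot\xi\ge c\quad\text{whenever }(\hat x,\xi)\in\cC_\theta .$$
Since $\Phi(\hat x)<0$ on $\Sigma\cap\partial O$, there are $r,s>0$ with $\lambda s\le c/4$ and $\Phi(\hat x)+s\le0$ on $N_r(\Sigma)\cap\partial O$. Let $w^+$ correspond to this $r$, and put $u(x):=v(x)+\kappa(\Phi(\hat x)+s)$. For small $\kappa>0$ we have $u\le w^+$ on $\partial O$, and Lemma \ref{l:pert}(b) gives $\lambda u+H(x,Du)\le-\kappa c/2$ in $O$. By comparison $u\le w^+$ in $O$. This is false at $x_0$.

(iii) Let $y$ be such a curve, considered while it is in $\Omega$, and put $\bar l:=\lambda v(y)-\frac d{ds}v(y)$. By \eqref{cal}, or by the dynamic programming principle, $(\dot y,\bar l)\in\co\{(f,l)(y,a)\mid a\in A\}$ a.e. A subsolution $w^-$ from Definition \ref{d:ind} satisfies $\lambda w^--f\cdot Dw^--l\le0$ a.e., for all $a$. Its mollifications satisfy these inequalities up to an error that tends to zero locally uniformly. Integrating along $y$ and passing to the limit shows that $e^{-\lambda s}(v-w^-)(y(s))$ is non-increasing. It is non-negative and vanishes at $s=0$, so it vanishes identically. Thus $y(s)\in N_r(\Sigma)$ for every $r$.
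\end{proof}

\begin{corollary}\label{c:min}
If $B$ is a singleton, $\lambda=0$ and $g$ is constant on $\Gamma$, then $R(Q)$ is the smallest independent sub-domain containing $Q$.
\end{corollary}

\begin{proof}
By comparison, $v$ is nowhere smaller than its boundary value. It decreases strictly along characteristics, so these end when they reach $\Gamma$. Now use Lemma \ref{l:rel}(c) and Theorem \ref{t:ind}.
\end{proof}

We turn to the size of the sub-domains. Define
$$\cL_m:=\inf\max_{1\le i\le m}|R(Q_i)|,\qquad\mu:=\sup_{x\in\oO}|R(x)|,$$
where the infimum is over the covers of $\oO$ by $m$ compact subsets. We say that $z$ \emph{has a single source} if there is a point $s$ such that $s\rightsquigarrow x$ whenever $x\rightsquigarrow z$. In particular $s\rightsquigarrow z$.

\begin{theorem}\label{t:load}
Assume (H0) and (H1). Then $\cL_m\to\mu$ as $m\to\infty$. If $S\subset\Omega$ is a Borel set of points with a single source, then
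$$\max\{|\Omega|/m,\ \mu\}\le\cL_m\le|\Omega|/m+\mu+|\Omega\setminus S| .$$
In particular, if $\mu=0$ and almost every point has a single source, then $\cL_m=|\Omega|/m$ for every $m$.
\end{theorem}

\begin{proof}
The lower bound is immediate. Since $\rightsquigarrow$ is closed,
\begin{equation}\label{usc}
R\big(\oO\cap\overline{N_r(Q)}\big)\text{ decreases to }R(Q)\text{ as }r\downarrow0 .
\end{equation}
Fix $\beta>0$. By \eqref{usc}, each point has a compact neighbourhood $Q$ in $\oO$ with $|R(Q)|<\mu+\beta$. Finitely many of these cover $\oO$, which proves $\cL_m\to\mu$.

Let $\sigma(z):=\bigcup_{x\rightsquigarrow z}R(x)$. This set-valued map has compact graph, so it is a Borel map into the compact metric space of non-empty compact subsets of $\oO$. If $z\in S$ has source $s$, then $z\in\sigma(z)=R(s)$. Hence the image under $\sigma$ of Lebesgue measure on $S$ has no atom of mass larger than $\mu$. By compactness, the target space splits into finitely many Borel sets of mass at most $\mu+\beta$. As in Graham's scheduling rule \cite{Gra}, assign these one at a time to the lightest of $m$ groups. Taking preimages gives a partition $S_1,\dots,S_m$ of $S$ such that $|S_i|\le|\Omega|/m+\mu+\beta$ and the sets $\{\sigma(z)\mid z\in S_i\}$ are pairwise disjoint.

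Choose compact sets $Z_i\subset S_i$ with $|S\setminus\bigcup_iZ_i|<\beta$. We claim that the compact sets $P_i:=\{x\mid R(x)\cap Z_i\ne\emptyset\}$ are pairwise disjoint. Indeed, let $x\rightsquigarrow z$ and $x\rightsquigarrow z'$, where $z,z'\in S$ have sources $s,s'$. Then $s\rightsquigarrow x\rightsquigarrow z'$, so $s'\rightsquigarrow s$. Symmetrically $s\rightsquigarrow s'$. Hence $\sigma(z)=\sigma(z')$, and $z,z'$ lie in the same $S_i$.

Tile $\R^n$ by closed cubes so small that each meets at most one $P_i$. Give a cube the index $i$ if it meets $P_i$, and the index $1$ if it meets none. Let $Q_i$ be the part of $\oO$ covered by the cubes of index $i$. Then $R(Q_i)$ misses $Z_j$ for $j\ne i$, so $|R(Q_i)|\le|S_i|+|\Omega\setminus S|+\beta$. Let $\beta\to0$.
\end{proof}

\section{Reconstruction of the independent sub-domains}
We first state what is required of the numerical scheme. A grid of step $\Delta x$ is a locally finite triangulation of $\R^n$ by simplices of diameter at most $\Delta x$, and $\mathbb I$ is the linear interpolation on it. A scheme consists of a set $G\subset\Omega$ of internal nodes and a map $T$. For $G'\subset G$ and $\phi:G\to\R$, let $U[G',\phi]$ denote the solution of
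$$U=T(U)\text{ on }G',\qquad U=\phi\text{ on }G\setminus G',\qquad U=g\text{ at the other nodes}.$$
The undecomposed solution $V$ corresponds to $G'=G$. With constants $C,q>0$ independent of the grid, and $\omega:=C(\Delta x)^q$, we consider the following properties, for all $G'\subset G$.
\begin{itemize}
\item[(S1)] $U[G',\phi]$ exists, is unique and is non-decreasing in $\phi$.
\item[(S2)] Let $w:\R^n\to\R$ have sup norm and Lipschitz constant at most $L+1$. If $w$ is a supersolution and $w\ge g$ outside $\Omega$, then $U[G',w]\le w+\omega$ at all nodes. If $w$ is a subsolution and $w\le g$ outside $\Omega$, then $U[G',w]\ge w-\omega$ at all nodes.
\item[(S3)] $U[G',\phi]$ is concave in $\phi$, and its values on $G'$ depend only on the values of $\phi$ within distance $\omega$ of $G'$.
\end{itemize}
Taking $w=v$ in (S2) gives the usual a priori bound $\|V-v\|_\infty\le\omega$ at the nodes. Property (S3) is used only for the exponential estimate.

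Our model is the semi-Lagrangian scheme \cite{FF} with time step $h=\Delta x$,
\begin{equation}\label{SL}
T(U)(x)=\frac1{1+\lambda h}\max_{b\in B}\min_{a\in A}\big\{\mathbb I[U](x+hf(x,a,b))+hl(x,a,b)\big\}.
\end{equation}
We take for $G$ the nodes at distance at least $\sqrt h$ from $\R^n\setminus\Omega$, which avoids any assumption on the regularity of $\Gamma$. The next lemma is a form of the classical estimate of Crandall and Lions \cite{CL}. We prove it because we need it uniformly in $G'$.

\begin{lemma}\label{l:SL}
Assume (H0) and (H1). For all sufficiently small $\Delta x$, the scheme \eqref{SL} satisfies (S1) and (S2) with $q=1/2$. If $B$ is a singleton, it also satisfies (S3).
\end{lemma}

\begin{proof}
\emph{Comparison.} Let $U,U'$ be bounded, with $U\le T(U)$ and $U'\ge T(U')$ on $G'$, and $U\le U'$ at the other nodes. Then $U\le U'$. For $\lambda>0$ this holds because $T$ is a monotone contraction. For $\lambda=0$ and $0<\kappa<1$ we have $\kappa U\le T(\kappa U)-(1-\kappa)h\rho$ on $G'$. So $\kappa U-U'$ stays strictly below its supremum on the finite set $G'$, and that supremum is at most $(1-\kappa)\sup|U|$. Let $\kappa\to1$.

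\emph{Discrete barriers.} Let $w$ be a supersolution as in (S2), and put
$$u(x):=\min_y\Big\{w(y)+\frac{|x-y|^2}{2\alpha}\Big\},\qquad\alpha:=\frac{\sqrt h}{2(L+1)} .$$
Then $|u-w|=O(\sqrt h)$. Here and below the constants depend only on $L,\lambda,f,l$. For $x\in G$ let $y$ be a minimum point and $p=(x-y)/\alpha\in D^-w(y)$. Then $|p|\le L+1$, so $|x-y|\le\sqrt h/2$ and $y\in\Omega$. Therefore
$$-H(x,p)\le\lambda w(y)+O(\sqrt h)\le\lambda u(x)+O(\sqrt h).$$
We have $u(x')\le u(x)+p\cdot(x'-x)+|x'-x|^2/(2\alpha)$ for all $x'$. The interpolation is monotone, is exact on affine functions, and in \eqref{SL} uses nodes within $(M+1)h$ of $x$. Hence, for some constant $c_1$,
$$(1+\lambda h)T(u)(x)\le u(x)-hH(x,p)+O(h^{3/2})\le(1+\lambda h)u(x)+c_1h^{3/2}.$$
If $\lambda>0$, put $\tilde u=u+c_1\sqrt h/\lambda$. If $\lambda=0$, put $\tilde u=(1+\kappa)u$ with $\kappa=2c_1\sqrt h/\rho<1$, and note that $T(\tilde u)\le(1+\kappa)T(u)-\kappa h\rho$. In both cases $T(\tilde u)\le\tilde u$ on $G$, and this persists when a positive constant is added. At the nodes outside $G$ we have $g\le w+(2L+1)\sqrt h$. After adding a constant of order $\sqrt h$, the function $\tilde u$ thus dominates $w$ on $G$ and $g$ at the other nodes, and $\tilde u\le w+C\sqrt h$. Subsolutions are treated symmetrically, with the sup-convolution and the factor $1-\kappa$.

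\emph{Conclusion.} The two barriers built from $v$, shifted by large constants, enclose any given data. Monotone iteration between them produces $U[G',\phi]$, and comparison gives (S1) and (S2). If $B$ is a singleton, $T$ is concave. A convex combination $U$ of solutions then satisfies $U\le T(U)$ on $G'$, and comparison gives the concavity in (S3). The locality in (S3) holds if $C\ge M+1$ and $h\le1$.
\end{proof}

From now on all grids are assumed to satisfy (S1) and (S2). Let $W$ be the interpolant of the discrete solution on a coarse grid of step $\Delta x_K$. Then
$$\|W-v\|_{L^\infty(\R^n)}\le\eps:=C(\Delta x_K)^q+L\Delta x_K .$$
This bound does not control the gradient of $W$, so we look for slopes that are visible at the larger scale $\sqrt\eps$. The characteristics are then replaced by a finite directed graph, in the manner of symbolic images \cite{Osi}.

\medskip
\begin{center}
{\sc Reconstruction Algorithm (RA).}
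\end{center}
\begin{itemize}
\item[-] The input is $W$, $\eps$, a resolution $\eta\in(0,1]$ and compact sets $Q_1,\dots,Q_m$ with union $\oO$. Put $\Lambda:=M(L+2)+1$ and $\tau:=\eta/(8\Lambda)$. Take a cubic lattice $\cZ\subset\R^{n+1}$ such that every point is within $\eta\tau/16$ of $\cZ$.
\item[1)] (Slopes) List the pairs $(x,p)\in\eps\mathbb Z^n\times\eps\mathbb Z^n$, $|p|\le L+1$, such that the closed ball of centre $x$ and radius $\sqrt\eps$ lies in $\Omega$, and $W(y)-W(x)-p\cdot(y-x)$ is either $\ge-\eta\sqrt\eps$ on the whole ball or $\le\eta\sqrt\eps$ on the whole ball.
\item[2)] (Velocities) Let $\widetilde\cC$ consist of the elements $\big((x,W(x)),(f,p\cdot f)\big)$, where $(x,p)$ is in the list, $a$ and $b$ belong to finite $\eps$-nets of $A$ and $B$, and $E(x,W(x),p,a,b)\le\eta$.
\item[3)] (Graph) Draw an edge from $X\in\cZ$ to $X'\in\cZ$ if
$$(X'-X)/\tau\in\co\{\xi\mid(X,\xi)\in N_\eta(\widetilde\cC)\}.$$
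\item[4)] (Sub-domains) Let $\cZ_i$ consist of the lattice points at distance less than $\eta$ from the graph of $W$ over $Q_i$, and of all those reachable from them. Let $\oS_i$ be the open $\eta$-neighbourhood of the projection of $\cZ_i$ on $\R^n$.
\end{itemize}
\medskip

The algorithm needs one coarse solution, whatever the value of $m$, and it does not involve the fine grid.

\begin{proposition}\label{p:RA}
Assume (H0) and (H1).

(a) For every $\eta\in(0,1]$ there is $\eps_0>0$, independent of the $Q_i$, such that $\eps\le\eps_0$ implies $R(Q_i)\subset R_{\eta/8}(Q_i)\subset\oS_i$.

(b) For given $Q_i$ and $r>0$, one has $\oS_i\subset N_r(R(Q_i))$ whenever $\eta$ and $\eps$ are small enough.
\end{proposition}

\begin{proof}
(a) We first show that, for small $\eps$,
\begin{equation}\label{incl}
\cC\subset N_{\eta/2}(\widetilde\cC).
\end{equation}
By the definition of $\cD$ and compactness, $\cC$ is covered by the $\eta/4$-neighbourhoods of finitely many elements $(\hat x,(f,p\cdot f))$ with $x\in\Omega$, $p\in D^\pm v(x)$ and $E(x,v(x),p,a,b)<\eta/2$. Fix one of them, say with $p\in D^-v(x)$. Let $(x',p',a',b')$ be a nearest quadruple in the lattices and nets of RA. Uniformly for $|y-x'|\le\sqrt\eps$,
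$$W(y)-W(x')-p'\cdot(y-x')\ge v(y)-v(x)-p\cdot(y-x)-O(\eps)\ge-o(\sqrt\eps).$$
So $(x',p')$ is listed when $\eps$ is small. By continuity, $(x',p',a',b')$ then produces an element of $\widetilde\cC$ within $\eta/4$ of the fixed one. This proves \eqref{incl}. We also require $\eps\le\eta/2$.

Let $Y$ be an $\eta/8$-path on $[0,t]$ starting in $N_{\eta/8}(\hat Q_i)$. For $k\tau\le t$ let $X_k$ be a lattice point nearest to $Y(k\tau)$. Then $X_0\in\cZ_i$, and $|X_k-Y(s)|\le\eta/4$ for $0\le s-k\tau\le\tau$. The vector $(X_{k+1}-X_k)/\tau$ is a convex combination of the vectors $\dot Y(s)+u_k$, where $s\in[k\tau,(k+1)\tau]$ and $|u_k|\le\eta/8$ accounts for the rounding. By \eqref{incl}, $(X_k,\dot Y(s)+u_k)$ is within $\eta/4+\eta/8+\eta/2<\eta$ of $\widetilde\cC$. Hence consecutive points $X_k$ are joined by edges, and all of them lie in $\cZ_i$. The last one is within $\eta/4$ of $Y(t)$, so $Y(t)$ projects into $\oS_i$.

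(b) Let $(x,p)$ be listed, say through the first inequality of step 1, and put $s=\eta+2\sqrt\eps$. The function
$$y\mapsto v(y)-v(x)-p\cdot(y-x)+2s|y-x|^2/\sqrt\eps$$
vanishes at $x$ and is at least $s\sqrt\eps$ when $|y-x|=\sqrt\eps$. At an interior minimum point $y$ we get $p-4s(y-x)/\sqrt\eps\in D^-v(y)$. Thus $(x,p)$ is within $4s$ of $\cD$.

By Lemma \ref{l:rel}(b), fix $\eta'$ with $R_{4\eta'}(Q_i)\subset N_r(R(Q_i))$. The previous paragraph, uniform continuity and \eqref{theta} give $\widetilde\cC\subset N_{\eta'}(\cC)$ when $\eta$ and $\eps$ are small. Assume also $\eta,\eps\le\eta'$. By (P2), the ends of each edge are joined by a $3\eta'$-path. The initial lattice points of step 4 lie in $N_{2\eta'}(\hat Q_i)$. So $\cZ_i\subset\cA_{3\eta'}(Q_i)$ and $\oS_i\subset R_{4\eta'}(Q_i)$.
\end{proof}

\section{Application to parallel computing}
Consider now a fine grid of step $\Delta x_G\le\Delta x_K$. In this section $G$, $U$, $V$ and $\omega=C(\Delta x_G)^q$ refer to the fine grid, and norms are taken over $G$. The algorithm follows the two-grid plan of \cite{Festa}. It takes its interface values from the coarse solution, and it checks its result by the usual bracketing between an upper and a lower solution.

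\medskip
\begin{center}
{\sc Certified Independent-Sets Algorithm (CISA).}
\end{center}
\begin{itemize}
\item[1)] (Reconstruction) Compute $W$, and obtain $\oS_1,\dots,\oS_m$ from RA.
\item[2)] (Projection) Put $G_i:=G\cap\oS_i$.
\item[3)] (Local problems) Independently for each $i$, compute $U_i^\pm:=U[G_i,W\pm2\eps]$. If
\begin{equation}\label{test}
U_i^+-U_i^-\le2\omega\quad\text{on }G\cap Q_i,
\end{equation}
stop. Otherwise replace $G_i$ by a strictly larger subset of $G$ and repeat.
\item[4)] (Assembly) For $x\in G$, choose $i$ with $x\in Q_i$ and put $\overline V(x):=\frac12(U_i^++U_i^-)(x)$.
\end{itemize}
\medskip

No fine-grid value is exchanged in step 3, even when a set is enlarged.

\begin{theorem}\label{t:main}
Assume (H0) and (H1), and let (S1) and (S2) hold on both grids.
\begin{itemize}
\item[(i)] CISA terminates, and $\|\overline V-v\|_\infty\le2C(\Delta x_G)^q$.
\end{itemize}
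Moreover, for every $\eta\in(0,1]$ there are $\Delta_0,c>0$, independent of the grids, of $m$ and of the $Q_i$, such that the following holds when $\Delta x_K\le\Delta_0$.
\begin{itemize}
\item[(ii)] No set $G_i$ is enlarged, and
$$\|\overline V-v\|_\infty\le C(\Delta x_G)^q .$$
\item[(iii)] If (S3) also holds on the fine grid, as it does for \eqref{SL} in optimal control, then
$$\|\overline V-V\|_\infty\le4C(\Delta x_G)^q\exp\big(-c\,(\Delta x_G)^{-q}\big).$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $\omega\le\eps$, we have $W-2\eps\le V\le W+2\eps$. Also $V=U[G_i,V]$, so (S1) gives $U_i^-\le V\le U_i^+$. The test succeeds at the latest when $G_i=G$. When it succeeds, the mean of $U_i^+$ and $U_i^-$ is within $\omega$ of $V$ on $G\cap Q_i$, and hence within $2\omega$ of $v$.

(ii) Let $\delta$ be given by Proposition \ref{p:bar} for $\eta/16$, and $\eps_0$ by Proposition \ref{p:RA}(a). Choose $\Delta_0$ so that $\eps\le\min\{\eps_0,\delta/6\}$. Fix $i$, and let $\psi$ be the function of Proposition \ref{p:bar} for $Q_i$. Then $\psi=0$ on $Q_i$, and $\psi=\delta$ on $G\setminus G_i$.

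Let $\phi$ be any data with $|\phi-v|\le3\eps$, for instance $W\pm2\eps$, and let $U=U[G_i,\phi]$. The functions $w^\pm=v\pm(\psi-\delta/2)^+$ meet the requirements of (S2). On $G\setminus G_i$ they equal $v\pm\delta/2$, so they enclose $\phi$. By (S1) and (S2), $w^--\omega\le U\le w^++\omega$. Therefore
\begin{equation}\label{core}
|U-v|\le\omega\quad\text{on }G\cap\{\psi\le\delta/2\}.
\end{equation}
This gives both \eqref{test} and the error bound.

(iii) With $U$ and $\psi$ as above, let $d(t)$ be the maximum of $|U-V|$ on $G\cap\{\psi\le t\}$, or $0$ if this set is empty. By \eqref{core}, $d(\delta/2)\le2\omega$. We claim that
\begin{equation}\label{half}
d(t)\le\tfrac12\,d(t+6\omega)\qquad\text{if }t\ge0\text{ and }t+6\omega\le\delta/2 .
\end{equation}
Let $G'=G\cap\{\psi<t+5\omega\}\subset G_i$. Fix $x\in G$ with $\psi(x)\le t$, and put
$$\gamma(s):=U[G',V+s](x)-V(x).$$
This function is concave, and $\gamma(0)=0$. On $G\setminus G'$ the subsolution $w=v-(\psi-t)^+$ satisfies $w\le v-5\omega\le V-4\omega$. Hence
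$$U[G',V-4\omega](x)\ge w(x)-\omega=v(x)-\omega\ge V(x)-2\omega,$$
that is, $\gamma(-4\omega)\ge-2\omega$. For $0\le s\le4\omega$, concavity now gives
$$\gamma(-s)\ge-s/2,\qquad\gamma(s)\le-\gamma(-s)\le s/2 .$$
Take $s=d(t+6\omega)\le2\omega$. Since $\psi$ is $1$-Lipschitz, $|U-V|\le s$ at all nodes of $G$ within distance $\omega$ of $G'$. Since $U=U[G',U]$, locality and monotonicity give $\gamma(-s)\le U(x)-V(x)\le\gamma(s)$. This proves \eqref{half}.

Iterating \eqref{half} gives $d(0)\le2\omega\,2^{-\lfloor\delta/(12\omega)\rfloor}\le4\omega\,2^{-\delta/(12\omega)}$. This applies to both $U_i^+$ and $U_i^-$, and proves (iii) with $c=\delta\log2/(12C)$.
\end{proof}

The proof shows that, below the threshold, the single local solution $U[G_i,W]$ satisfies the same estimates. The second computation serves only for the test. Together with Sections 2 and 3, the theorem also controls the size of the local problems.

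\begin{corollary}\label{c:load}
Under the assumptions of Theorem \ref{t:main}, let $m\ge1$ and $\beta>0$. There are sets $Q_1,\dots,Q_m$, a resolution $\eta$ and $\Delta_1\in(0,\Delta_0]$ such that, for all $\Delta x_G\le\Delta x_K\le\Delta_1$, processor $i$ solves the scheme only in $\oS_i$, and $|\oS_i|\le\cL_m+\beta$. If $\mu=0$ and almost every point has a single source, then $|\oS_i|\le|\Omega|/m+\beta$.
\end{corollary}

\begin{proof}
Choose the $Q_i$, and then $r$, so that $|N_r(R(Q_i))|\le\cL_m+\beta$. Apply Proposition \ref{p:RA}(b), Theorem \ref{t:main}(ii) and Theorem \ref{t:load}.
\end{proof}

By \eqref{usc}, the $Q_i$ can be taken to be unions of cubes of a sufficiently fine tiling, intersected with $\oO$. For a given tiling, the grouping that minimizes $\max_i|\oS_i|$ is found by a finite search that uses only coarse data.

\begin{remark}[An explicit threshold]\label{r:expl}
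The value of $\Delta_0$ comes from compactness. It can be made explicit by accepting larger sets. Define the $\eta$-paths with
$$\cC':=\big\{\big(\hat x,(f(x,a,b),\lambda v(x)-l(x,a,b))\big)\ \big|\ x\in\oO,\ a\in A,\ b\in B\big\}$$
in place of $\cC$, and call $R'(Q)\supset R(Q)$ the resulting sets. By \eqref{cal}, $\cC_\theta\subset N_{2\theta}(\cC')$, so one can take $\theta=\eta/4$ in \eqref{delta}. In RA, take for $\widetilde\cC$ the set $\cC'$ with $W$ in place of $v$, and increase $\Lambda$ to bound the new velocities. The Hausdorff distance between $\widetilde\cC$ and $\cC'$ is at most $(1+\lambda)\eps$, which replaces the first step in both parts of Proposition \ref{p:RA}. The other steps are unchanged. Thus (ii) and (iii) hold as soon as $\eps\le c_0\eta^2$, with $c_0$ depending only on $n,\lambda,L,M$. In the setting of Corollary \ref{c:min} one has $R'=R$, because the proofs of Lemma \ref{l:rel}(c) and Theorem \ref{t:ind}(iii) apply to $\cC'$ as well.
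\end{remark}

\begin{remark}[The decomposable case]\label{r:dec}
Suppose that \eqref{minf} holds. Extend the $v_i$ to $\R^n$ as bounded Lipschitz functions with $v_i\ge v$, and let $L$ bound them too. Given coarse approximations $W_i$ within $\eps$ of $v_i$, put $G_i=G\cap\{W_i-W<3\eps\}$. Up to the constant, these are the sets of \cite{Festa}. On $G\setminus G_i$ we have $W+2\eps\le v_i$, so
$$v-\omega\le V\le U[G_i,W+2\eps]\le v_i+\omega .$$
The minimum over $i$ is therefore within $\omega$ of $v$. This recovers \cite[Proposition 4.1]{Festa}, with no threshold and with explicit interface values. Example \ref{ex:dist} includes a case where these sets are smaller than ours.
\end{remark}

\subsection{Some examples}

\begin{example}[Distance functions]\label{ex:dist}
Let $f=c(x)a$ with $|a|\le1$, where $c$ is smooth on $\R^n$ and lies between two positive constants. Let $l=1$, $\lambda=0$ and $g=0$. Then $v$ is the distance to $\Gamma$ in the metric $c^{-2}|dx|^2$. By Lemma \ref{l:rel}(c) and Theorem \ref{t:ind}, $R(x)$ is the union of the shortest geodesics from $x$ to $\Gamma$.

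Fix $z\in\Omega$ and a shortest geodesic from $z$ to $\Gamma$. If $x\rightsquigarrow z$, the arc from $x$ to $z$ followed by this geodesic is minimizing, so it has no corner. All such $x$ thus lie on one geodesic, and the one where $v$ is largest is a source for $z$. Hence $\cL_m\le|\Omega|/m+\mu$. If at every point the minimizing directions form a null subset of the unit sphere, then $\mu=0$ and $\cL_m=|\Omega|/m$. For a Euclidean ball, instead, the centre $x$ has $R(x)=\oO$, and Remark \ref{r:dec} is the better choice.
\end{example}

\begin{example}[A pursuit-evasion game]\label{ex:game}
In the plane let $f=a+(0,b)$, with $|a|\le2$ and $|b|\le1$, and let $l=21$, $\lambda=0$. The Hamiltonian $H(p)=2|p|-|p_2|-21$ is neither convex nor concave.

First take $\Omega=(-1,1)^2$ and $v=12x_1+5|x_2|$, with $g=v$ on $\Gamma$. This is a viscosity solution, since $H(12,\pm5)=0$ and $H(12,s)>0$ for $|s|<5$. The velocities in $\cC$ are $(-\frac{24}{13},\pm\frac3{13},-21)$. Their first and last components force $\frac d{ds}|y_2|=\frac3{13}$ along every characteristic, so none slides along the axis $x_2=0$. Each $R(x)$ consists of at most two segments, and every point has a single source. Thus $\cL_m=|\Omega|/m$ for all $m$.

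To see how \eqref{minf} fails, let $p$ be the gradient of one of the linear pieces of $v$, and let $x\in\Omega$ satisfy $v(x)=p\cdot x$. Let $(a,b)$ be optimal for $p$, and let $x'$ be the point where the half-line from $x$ in the direction $f(a,b)$ meets $\Gamma$. Then
\begin{equation}\label{foot}
v_i(x)=v(x)\quad\text{implies}\quad x'\in\Gamma_i .
\end{equation}
Indeed, $v_i$ is a supersolution for the convex Hamiltonian $H_b\ge H$. By the superoptimality principle,
$$v_i(x)\ge\min\{21t+g_i(y)\mid y=x+tf(a',b)\in\Gamma,\ t>0,\ |a'|\le2\}.$$
Here $g_i(y)\ge g(y)\ge p\cdot y$, and $21+p\cdot f(a',b)\ge0$ with equality only for $a'=a$. So the minimum exceeds $p\cdot x$ unless $g_i(x')=g(x')$. Applying \eqref{foot} at $x=(8s-1,0)$, we see that \eqref{minf}, and hence (H2), fails whenever no $\Gamma_i$ contains both points $(-1,\pm s)$, for some $s\in(0,1/4)$.

Next take $\Omega=(0,\alpha)\times(-1,1)$ with $0<\alpha\le1$, and $v=\frac{21}2x_1$, again with $g=v$ on $\Gamma$. All velocities $f=(-2,b)$ are optimal, and \eqref{foot} holds with the same proof. Suppose that \eqref{minf} holds and that the $\Gamma_i$ have disjoint relative interiors. By \eqref{foot}, each point of the open left side is interior to some $\Gamma_i$. By connectedness the index is the same along the side. Using \eqref{foot} again, the corresponding set $\{v_i=v\}$ has measure at least $(1-\alpha/4)|\Omega|$. In contrast, $m$ equal horizontal strips $Q_i$ give $|R(Q_i)|\le(1/m+\alpha/4)|\Omega|$.
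\end{example}

\begin{example}[The test cannot be omitted]\label{ex:test}
Let $\Omega=(-1,1)^2\times(0,1)$, $\lambda=0$ and
$$H(p)=\min\big\{p_3-2,\ \max\{p_3-p_2-2,\ p_3-p_1-1\}\big\}.$$
This is a game with two controls per player and $l\in\{1,2\}$. Equivalently, $H(p)=p_3-2-\max\{0,\min\{p_2,p_1-1\}\}$. The function $2x_3$ is a solution, and its characteristics descend vertically. Let $Q_1$ be the closed ball of centre $(0,0,\frac34)$ and radius $\frac1{20}$, and use the scheme \eqref{SL}. By Proposition \ref{p:RA}(b), for all small $\eta$ and $\Delta x_K$,
$$\oS_1\subset\{|x_1|<\tfrac1{10},\ |x_2|<\tfrac1{10},\ x_3<\tfrac9{10}\}.$$

Fix such a coarse grid. Choose an interval in $(-\frac1{20},\frac1{20})$ that contains the first coordinate of no coarse node near $\oO$. Take smooth functions $\varphi$ and $\chi$ supported in it, with $|\varphi'|\le3$, $0\le\chi\not\equiv0$, and $\varphi'=3$ on the support of $\chi$. Let $\zeta$ be smooth, non-decreasing, constant for large arguments, and zero exactly on $(-\infty,\frac12]$. For small $\kappa\ge0$,
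$$v^\kappa(x):=2x_3+\varphi(x_1)+\kappa\chi(x_1)\zeta(x_2+x_3)$$
is a classical solution. Indeed, its gradient satisfies $p_3=2+p_2$, with $p_2=0$ off the support of $\chi$ and $0\le p_2\le p_1-1$ on it. For each of these solutions take as $g$ the solution itself, truncated at $\pm10$. The constant $L$ can then be chosen independently of the grid.

The coarse scheme cannot distinguish $v^\kappa$ from $2x_3$, so RA returns the same set $\oS_1$. On $G\cap\oS_1$ the fine scheme reads $g$ only where $x_2+x_3<\frac12$. The first local solutions therefore do not depend on $\kappa$, while $v^\kappa$ does depend on $\kappa$ on an open subset of $Q_1$. Without the test, convergence as $\Delta x_G\to0$ fails for all but at most one $\kappa$. So, for small $\eta$, the threshold $\Delta_0$ of Theorem \ref{t:main} cannot depend only on $\Omega,f,l,L$ and $\eta$.
\end{example}

\section{Conclusions}
For exit time games with a Lipschitz solution, independent sub-domains can be constructed and recovered from a coarse grid without the minimum formula \eqref{minf}. Once the coarse grid is fine enough, solving on them separately keeps the error bound of the fine grid. In optimal control it then reproduces the undecomposed semi-Lagrangian solution up to an exponentially small error. Under the geometric conditions of Theorem \ref{t:load}, the load can be divided almost evenly.

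Some questions remain open. We have proved that $R(Q)$ is minimal only in the setting of Corollary \ref{c:min}. For games, Theorem \ref{t:ind} leaves a gap between retaining one characteristic from each point and retaining all chains of them. Our results also concern accuracy and the size of the local problems, so the practical cost of RA and of the choice of the $Q_i$ still has to be assessed numerically.

\end{document}
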